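\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algor}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\rm T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\llog}{\log_2\log_2}

\title{Doubly Logarithmic Iteration Bounds for Student's t Kalman Smoothers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the iteration count of the Student's t Kalman smoothers of
Aravkin, Burke and Pillonetto depends on the size $M$ of the outliers and jumps
in the data. For every linear model, with any mixture of Gaussian and Student's
t residuals, their Gauss-Newton method meets its stopping test with tolerance
$\eps$ within $O(\log\log M+1/\eps)$ iterations. The bound holds for all data
and from every starting point, although the objective is not convex. When the
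large disturbances share one order of magnitude, the count is at most
$d\llog M+O(1/\eps)$, where $d$ is the number of unknowns, and the coefficient
$d$ is attained.

This behavior depends on the Hessian approximation. Fisher scoring, and the more
aggressive approximation that those authors rejected on empirical grounds, can
both require order $M^2$ iterations.

The proof shows that the data determine a few ranges of residual sizes that the
iterates can cross only downward, and only at a quadratic rate. It applies also
to the EM algorithm for Student's t regression with known scale and degrees of
freedom.
\end{abstract}

\section{Introduction}

Kalman smoothing estimates the trajectory of a dynamic system from noisy
measurements. In the linear Gaussian setting of \cite{kalman} it amounts to one
least squares solve, but Gaussian models cope badly with outliers in the
measurements and with jumps in the state. Aravkin, Burke and Pillonetto
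\cite{ABP}, following Fahrmeir and K\"unstler \cite{FK}, handle both by giving
Student's t densities to chosen components of the noise. Their T-Robust, T-Trend
and Double-T smoothers do so for the measurement noise, the process noise, and
both, respectively. The resulting objectives are nonconvex even for linear
models.

One iteration of the Gauss-Newton method of \cite{ABP} costs as much as one
classical smoothing pass. The number of iterations is not estimated there. The
authors argue, however, that their Hessian approximation is more efficient than
the Fisher information because it responds to the sizes of the residuals. They
also report that a second approximation, which responds more strongly, works
less well. This raises a question of computational robustness. The estimate is
designed to tolerate disturbances of any size $M$.
{\it How does the work needed to compute it depend on $M$?}

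For linear models the method is iteratively reweighted least squares (IRLS), of
the same form as the EM algorithm for Student's t regression \cite{LLT}. Three
kinds of rates are known for such methods. General descent arguments, as in
\cite{CGT,KKS}, are global, but give counts proportional to the initial
objective value. Starting from the null sequence with data of size $M$, this
means order $(\log M)/\eps$ for Double-T, and up to $M^2/\eps$ when Gaussian
residuals are present. Quadratic or superlinear convergence is known for
logarithmic and $\ell_p$ penalties with $p<1$ \cite{GR,DDFG,PKV}, but only near a
solution with exactly sparse residuals, and with a smoothing parameter that is
absent or tends to zero. Finally, global linear rates are known for $\ell_1$
problems \cite{KMS,PKV} and for subspace recovery \cite{LLMZ}, under conditions
that guarantee exact recovery. To our knowledge, no global bound that is
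sublinear in the initial objective value was known for the Student's t objective
with general data.

We prove three things. First, for every linear model the iteration count is
$O(\log\log M+1/\eps)$, with no condition on the data or the starting point
(Corollary~\ref{AllData}). For Double-T, the count is logarithmic in the initial
objective value, with constants that do not depend on the model matrices
(Corollary~\ref{DoubleT}). Second, the order $\log\log M$ is attained by every
nontrivial Double-T model, and we find the best leading coefficient for
disturbances of a common order of magnitude (Corollary~\ref{OneScale} and
Propositions~\ref{EveryModel} and~\ref{Relay}). Third, both of the other
Hessian approximations discussed in \cite{ABP} can need order $M^2$ iterations
on a problem with two unknowns (Proposition~\ref{Others}).

The proof does not wait for the iterates to approach a solution. It uses the
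classical fact, going back to Jacobi, that a weighted least squares solution is
an average of exact fits to subsets of the equations \cite{BT}, together with
the second moment bound of Derezi\'nski and Warmuth for this average \cite{DW}.
We deduce that a long range of residual sizes missed by all exact fits is a
one-way barrier for the iteration. Dividing a run into boundedly many
irreversible events and long, easy stretches is an idea we take from the
interior point analysis of Vavasis and Ye \cite{VY}. Here no change to the
algorithm is needed.

Section~\ref{Framework} describes the smoothers and the algorithm.
Section~\ref{Scales} constructs the barriers, and Section~\ref{Global} derives
the general iteration bound. Section~\ref{Special} sharpens it in two special
cases. Section~\ref{Examples} contains the lower bounds, and
Section~\ref{Discussion} discusses what remains open.

\section{Smoothing Framework and Algorithm}
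\label{Framework}

Consider states $x_k\in\R^n$ and measurements $z_k\in\R^m$, $k=1,\dots,N$, with
\begin{equation}
\label{model}
x_1=g_0+w_1,\qquad x_k=G_kx_{k-1}+w_k\quad(k\ge2),\qquad z_k=H_kx_k+v_k .
\end{equation}
The noise vectors $w_k$ and $v_k$ have positive definite scale matrices $Q_k$
and $R_k$. Each consists of a Gaussian subvector and an independent Student's t
subvector, either of which may be empty. We whiten the residuals and gather all
the Gaussian ones in a block numbered $0$. The objective of \cite{ABP} becomes
\begin{equation}
\label{objective}
K(x)=\frac12\|r_0(x)\|^2+\frac12\sum_{i=1}^p s_i
\ln\Big(1+\frac{\|r_i(x)\|^2}{s_i}\Big),\qquad r_i(x)=A_ix-b_i ,
\end{equation}
where $p\ge1$ and the $s_i>0$ are degrees of freedom. Stack the $A_i$ into $A$
and the $b_i$ into $b$. Then $A$ has $d$ columns, $d+\bar m$ rows and rank $d$,
with
\[
d=nN,\qquad \bar m\le mN,\qquad p\le 2N .
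\]
Unless \eqref{model} is invoked, our results hold for any objective
\eqref{objective} in which $A$ has full column rank. Other positive factors in
front of the logarithms, such as those in the exact Student's t likelihood, are
covered by rescaling $r_i$ and $s_i$.

We assume that $A_0$ has full row rank. This is arranged by replacing $r_0$ with
the coordinates of its projection onto ${\rm Range}(A_0)$ in an orthonormal
basis, which changes $K$ by a constant. Let $A_S$ be the stack of
$A_1,\dots,A_p$, and set
\[
s_0=S=\sum_{i=1}^p s_i,\qquad s_*=\min_i s_i,\qquad
\chi=1+\|A_SA_0^\dagger\|^2 .
\]
If there are no Gaussian residuals, put $r_0=0$ and $\chi=1$. The {\it size} of
block $i$ is the convex function
\[
\lambda_i(x)=\big(1+\|r_i(x)\|^2/s_i\big)^{1/2},\qquad i=0,\dots,p .
\]
Thus $K=\sum_{i=0}^pK_i$, with $K_0=\frac12\|r_0\|^2$ and
$K_i=s_i\ln\lambda_i$ for $i\ge1$.

Define weights $\omega_0=1$ and $\omega_i(x)=\lambda_i(x)^{-2}$ for $i\ge1$. The
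gradient of $K$ is $\sum_i\omega_iA_i^\T r_i$, and the block tridiagonal Hessian
approximation of \cite[Sections 3 and 4]{ABP} is
$\sum_i\omega_iA_i^\T A_i$.\footnote{If $G_k$ couples Gaussian and Student's t
state components, we keep the resulting cross terms, which the displayed
formulas in \cite{ABP} omit. No such terms arise for T-Robust, T-Trend or
Double-T.} The corresponding quadratic model of $K$ at $x$ is minimized at
\[
x^+=\arg\min_y q_x(y),\qquad q_x(y)=\sum_{i=0}^p\omega_i(x)\|r_i(y)\|^2 .
\]
When $x$ is understood, a superscript $+$ denotes evaluation at $x^+$. The
normal equations are
\begin{equation}
\label{normal}
\sum_{i=0}^p\omega_iA_i^\T r_i^+=0,
\end{equation}
and the decrease predicted by the model is
\begin{equation}
\label{decrement}
\delta(x)=\frac12\big(q_x(x)-q_x(x^+)\big)
=\frac12\sum_{i=0}^p\omega_i\|r_i^+-r_i\|^2 .
\end{equation}

\begin{lemma}
\label{Basic}
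For every $x$,
\begin{enumerate}
\item[(a)] $K(x^+)\le K(x)-\delta(x)$;
\item[(b)] $q_x(x^+)\le S\lambda_0(x)^2$;
\item[(c)] $\lambda_0(x^+)^2\le 1+(1-1/\chi)\lambda_0(x)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Concavity of the logarithm gives
\begin{equation}
\label{concave}
K_i^+-K_i\le\tfrac12\omega_i\big(\|r_i^+\|^2-\|r_i\|^2\big),
\qquad i=0,\dots,p,
\end{equation}
and summing proves (a). Since $\omega_i\|r_i\|^2\le s_i$ for $i\ge1$, we have
$q_x(x^+)\le q_x(x)\le\|r_0\|^2+S$, which is (b). Multiplying \eqref{normal} by
$(A_0^\dagger)^\T$ and using $\omega_i\le1$ gives
\[
\|r_0^+\|^2\le(\chi-1)\sum_{i\ge1}\omega_i^2\|r_i^+\|^2
\le(\chi-1)\big(q_x(x^+)-\|r_0^+\|^2\big).
\]
Hence $\|r_0^+\|^2\le(1-1/\chi)q_x(x^+)$, and (c) follows from (b).
\end{proof}

By (a), the backtracking line search of \cite[Section 5]{ABP} always accepts the
full step. With exact solves, the method of \cite{ABP} is therefore the
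following.

\begin{algor}
\label{GN}
Given $x^0\in\R^d$ and $\eps>0$, set $x^{\nu+1}=(x^\nu)^+$ for $\nu=0,1,\dots$,
and stop at the first index $\nu=T_\eps$ with $\delta(x^\nu)\le\eps$.
\end{algor}

At termination $\|\nabla K\|\le\|A\|\sqrt{2\eps}$, because the weights are at
most one. In the analysis we let the sequence $\{x^\nu\}$ run forever, and
{\it step $\nu$} is the passage from $x^\nu$ to $x^{\nu+1}$. We call $x$
{\it tame} if $\lambda_0(x)^2\le2\chi$. By (c), every iterate that follows a tame
iterate is tame.

\section{Elemental Fits and Residual Scales}
\label{Scales}

A {\it basis} is a set $B$ of $d$ rows of $A$ such that the submatrix $A_B$ is
invertible. Its {\it elemental fit} is $x_B=A_B^{-1}b_B$. Put
\[
V_i=\{\lambda_i(x_B): B\mbox{ is a basis}\}.
\]
For a directly observed scalar random walk, for example, an elemental fit is a
piecewise constant path with levels among $g_0,z_1,\dots,z_N$. The sets $V_i$
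then record differences between these numbers. Elemental fits are used only in
the analysis.

The next lemma is known; see \cite{BT} for the identity and \cite{DW} for the
inequality. We recall the short proof.

\begin{lemma}
\label{Volume}
For every $x$ there is a probability distribution on bases such that
$\E\,x_B=x^+$ and $\E\,q_x(x_B)\le(d+1)q_x(x^+)$.
\end{lemma}

\begin{proof}
Scaling the rows of $[A\ b]$ does not change $x_B$, so we may assume that all
weights are one. Give $B$ probability $\det(A_B)^2/\det(A^\T A)$. These numbers
sum to one by the Cauchy--Binet formula. Let $A'$ be $A$ with its $j$th column
replaced by $b$. By Cramer's rule and Cauchy--Binet,
\[
\sum_B\det(A_B)^2(x_B)_j=\sum_B\det(A_B)\det(A'_B)=\det(A^\T A')
=\det(A^\T A)\,x_j^+ .
\]
Next, for a row $j\notin B$, the product of $\det(A_B)$ and the $j$th entry of
$Ax_B-b$ is, up to sign, the minor of $[A\ b]$ on the rows $B\cup\{j\}$. Each
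minor of order $d+1$ arises at most $d+1$ times, and their squares sum to
$\det(A^\T A)\|Ax^+-b\|^2$.
\end{proof}

This yields a quadratic estimate that does not refer to any solution. Set
\[
D=1+2\chi(d+1)S/s_* .
\]

\begin{lemma}
\label{Barrier}
For all $x$ and $i$ we have $\lambda_i(x^+)\le\max V_i$. Suppose that $0<u<l$,
that $V_i\cap(u,l)=\emptyset$, and that $i=0$ or $x$ is tame. Then
\begin{equation}
\label{barrier}
\lambda_i(x^+)\le u+\frac{D\,\lambda_i(x)^2}{l}.
\end{equation}
\end{lemma}

\begin{proof}
Let $X=\lambda_i(x_B)$, with $B$ distributed as in Lemma~\ref{Volume}. By
convexity $\lambda_i^+\le\E X$, which proves the first claim. As $X$ avoids
$(u,l)$, we have $X\le u+X^2/l$. Lemmas~\ref{Volume} and~\ref{Basic}(b) give
\[
\E X^2\le1+\frac{\E\,q_x(x_B)}{s_i\omega_i}
\le1+\frac{(d+1)S\lambda_0^2}{s_i\omega_i}.
\]
For $i=0$ the right side is $1+(d+1)\lambda_0^2$. For $i\ge1$ and tame $x$ it is
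at most $1+2\chi(d+1)S\lambda_i^2/s_i$. In both cases it is at most
$D\lambda_i^2$.
\end{proof}

A {\it $(J,W)$-cover} of $V_i$ is a family of at most $J+1$ intervals
$[l_j,u_j]$ whose union contains $V_i$, with
\[
1=l_0\le u_0<l_1\le u_1<\cdots,\qquad \sum_j\ln(u_j/l_j)\le W .
\]
Its {\it gaps} are the nonempty intervals of the form $(2u_{j-1},\,l_j/(4D)]$.
Step $\nu$ {\it meets} a gap if $\lambda_i(x^\nu)$ and $\lambda_i(x^{\nu+1})$
have different projections onto the closure of the gap.

\begin{lemma}
\label{Crossing}
Let $(2u,\,l/(4D)]$ be a gap of a cover of $V_i$. Consider the indices
$\nu\ge\nu_0$, where $i=0$ or $x^{\nu_0}$ is tame. Suppose that
$a_\nu:=\lambda_i(x^\nu)\le\Lambda$ for these indices, where $\Lambda\ge4$, and
put $L=\lceil\llog\Lambda\rceil$. Let $\tau$ be the first of them with
$a_\tau\le l/(4D)$. If there is none, we set $\tau=\infty$, and no step meets
the gap. Otherwise:
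\begin{enumerate}
\item[(a)] $a_\nu\le2u$ for all $\nu\ge\tau+L$, so only the steps
$\tau-1,\dots,\tau+L-1$ can meet the gap;
\item[(b)] the steps that meet the gap have $a_{\nu+1}<a_\nu$, and their ratios
$a_{\nu+1}/a_\nu$ sum to at most $3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y_\nu=2Da_\nu/l$. If $a_\nu\le l/(4D)$, then $y_\nu\le1/2$, and
\eqref{barrier} gives
\[
a_{\nu+1}\le\max\{2u,\;y_\nu a_\nu\}.
\]
So the sequence never leaves $[1,l/(4D)]$ or $[1,2u]$ after entering it. If
$a_{\tau+k}>2u$, then $y_{\nu+1}\le y_\nu^2$ for $\tau\le\nu<\tau+k$, and
\[
2<a_{\tau+k}\le y_\tau^{2^k-1}a_\tau\le2^{1-2^k}\Lambda .
\]
This forces $k<L$ and proves (a). A step that meets the gap is step $\tau-1$, or
the step from the gap into $[1,2u]$, or a step $\tau+k$ that begins and ends in
the gap. The first two have ratios below one. The last has ratio at most
$y_{\tau+k}\le2^{-2^k}$, and $\sum_{k\ge0}2^{-2^k}<1$.
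\end{proof}

The sets $V_i$ can have exponentially many elements, but they occupy few scales.
The next lemma is akin to Goemans' bound on geometrically decreasing sequences
of subset sums; see \cite{Radzik}.

\begin{lemma}
\label{FewScales}
There is a number $W$, depending only on $A$ and the $s_i$, such that for every
$b$ each $V_i$ has an $(\bar m,W)$-cover. If the matrices and degrees of freedom
of the model \eqref{model} are rational, the whitening can be chosen so that $W$
is bounded by a polynomial in their total bit length.
\end{lemma}

\begin{proof}
Each entry of each vector $Ax_B-b$ has the form $c^\T b$, with $c$ in a finite
set $\mathcal C$ that depends only on $A$. These entries vanish when
$b\in{\rm Range}(A)$, so $\mathcal C$ lies in ${\rm Null}(A^\T)$, which has
dimension $\bar m$. Let $\kappa\ge1$ bound the $\ell_1$ norm of the coefficients
in every expansion of a member of $\mathcal C$ in linearly independent members
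of $\mathcal C$.

Given $b$, choose $c_1,c_2,\dots$ in turn, with $c_j$ minimizing $|c^\T b|$ over
the members of $\mathcal C$ outside the span of $c_1,\dots,c_{j-1}$. At most
$\bar m$ vectors are chosen, and the numbers $\mu_j=|c_j^\T b|$ are
nondecreasing. For nonzero $c\in\mathcal C$, take the least $j$ such that $c$ is
in the span of $c_1,\dots,c_j$. Then $\mu_j\le|c^\T b|\le\kappa\mu_j$.

The size $\lambda_i$ is within a factor $\kappa'$ of
$\max\{1,\|r_i\|_\infty\}$, where $\kappa'^2=1+S+(d+\bar m)/s_*$. Hence $V_i$
lies in the union of the intervals $[\mu/\kappa',\kappa\kappa'\mu]$, for
$\mu\in\{1,\mu_1,\mu_2,\dots\}$. Intersecting these with $[1,\infty)$ and merging
those that overlap gives a cover with $W=(\bar m+1)\ln(\kappa\kappa'^2)$.

In the rational case, use rational $LDL^\T$ factorizations of the inverse scale
matrices and of $A_0^\T A_0$. They give $A=\Sigma\tilde A$, where $\tilde A$ is
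an integer matrix of polynomial bit length and $\Sigma$ is positive diagonal,
with each $|\ln\Sigma_{jj}|$ polynomially bounded. The member of $\mathcal C$
belonging to row $j$ and basis $B$ is
$(\Sigma_{jj}/\det\tilde A_B)\Sigma^{-1}\tilde c$, where the nonzero entries of
$\tilde c$ are signed minors of $\tilde A$. Cramer's rule and Hadamard's
inequality, applied to the integer vectors $\tilde c$, bound $\ln\kappa$ by a
polynomial. The same formula bounds $\ln\|c\|$ from above by a polynomial.
\end{proof}

\section{Global Iteration Bounds}
\label{Global}

The gaps may account for nearly all of the decrease in $K$, but they take few
steps to cross. We count those steps separately, and charge the others to a
version of $K$ from which the gaps have been removed.

\begin{theorem}
\label{Main}
Suppose that each $V_i$ has a $(J,W)$-cover. Let $x^0$ be arbitrary, and let
$\Lambda\ge4$ bound $\lambda_i(x^\nu)$ for all $i$ and all $\nu\ge1$; it is
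enough that $\Lambda\ge\max V_i$ for all $i$. Put
\[
L=\lceil\llog\Lambda\rceil,\qquad W'=W+J(6+\ln D).
\]
Then Algorithm~\ref{GN} satisfies
\begin{equation}
\label{main}
T_\eps\le1+(p+1)J(L+1)+4\chi W'+\frac{S(\chi+W')}{\eps}.
\end{equation}
The same bound holds for the number of all $\nu\ge0$ with $\delta(x^\nu)>\eps$.
\end{theorem}

\begin{proof}
Fix the covers. Let $\phi_i(a)$ be the integral of $dt/t$ over the part of
$[1,a]$ outside the gaps of block $i$. The function $\phi_i$ is nondecreasing,
and it increases by at most $\ln(8D)$ between consecutive intervals of the
cover. By the first claim of Lemma~\ref{Barrier},
\begin{equation}
\label{phibound}
0\le\phi_i(\lambda_i(x^\nu))\le W+J\ln(8D)\le W'-3J\qquad(\nu\ge1).
\end{equation}
At a step that meets no gap of block $i$, the quantities $\phi_i(\lambda_i)$ and
$\ln\lambda_i$ change by the same amount.

Let $\nu_*$ be the first index $\nu\ge1$ at which $x^\nu$ is tame. We say that
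block $0$ is {\it in transit} at step $\nu$ if $1\le\nu<\nu_*$ and the step meets
one of its gaps. A block $i\ge1$ is in transit at step $\nu$ if $\nu\ge\nu_*$
and the step meets one of its gaps. Let $\Theta$ be the number of steps at which
some block is in transit. Lemma~\ref{Crossing}, with $\nu_0=1$ for block $0$ and
$\nu_0=\nu_*$ for the others, gives
\begin{equation}
\label{transit}
\Theta\le(p+1)J(L+1).
\end{equation}

Consider first the steps $1\le\nu<\nu_*$. Here $\lambda_0^2>2\chi$, so
Lemma~\ref{Basic}(c) gives $(\lambda_0^+)^2\le(1-1/(2\chi))\lambda_0^2$. Thus
$\phi_0(\lambda_0)$ never increases, and it falls by at least $1/(4\chi)$
whenever block $0$ is not in transit. By \eqref{phibound} there are at most
$4\chi W'$ such steps. In particular $\nu_*$ is finite.

For the steps $\nu\ge\nu_*$ we use the nonnegative function
\[
P(x)=K_0(x)+\sum_{i=1}^p s_i\,\phi_i(\lambda_i(x)).
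\]
Tameness and \eqref{phibound} give $P(x^{\nu_*})\le S(\chi+W'-3J)$. Fix a step,
and let $F\subset\{1,\dots,p\}$ be the set of blocks in transit. If $F$ is
empty, then
\[
P^+-P=K^+-K\le-\delta .
\]
In general, the terms of $P$ with $i\in F$ do not increase, by
Lemma~\ref{Crossing}(b). Every other term, including the term $i=0$, changes by
$K_i^+-K_i$, and by \eqref{concave} this is at most
$\omega_i\langle r_i^+,r_i^+-r_i\rangle$. The inner product of \eqref{normal}
with $x^+-x$ shows that these last quantities sum to zero over $i=0,\dots,p$.
Therefore
\[
P^+-P\le\sum_{i\in F}\omega_i\langle r_i^+,r_i-r_i^+\rangle
\le\sum_{i\in F}\omega_i\|r_i^+\|\,\|r_i\|
\le\sum_{i\in F}s_i\frac{\lambda_i^+}{\lambda_i}.
\]
By Lemma~\ref{Crossing}(b), the right sides add up to at most $3JS$ over the
whole run. Hence the sum of $\delta(x^\nu)$ over the steps $\nu\ge\nu_*$ with no
block in transit is at most $S(\chi+W')$. Counting also step $0$, we obtain
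\begin{equation}
\label{count}
T_\eps\le\#\{\nu:\delta(x^\nu)>\eps\}
\le1+\Theta+4\chi W'+S(\chi+W')/\eps ,
\end{equation}
and \eqref{transit} completes the proof.
\end{proof}

We measure the data by the distance from $b$ to ${\rm Range}(A)$. This is at
most the norm of the whitened noise that generated the data, so it reflects the
outliers and jumps rather than the magnitude of the signal.

\begin{corollary}[Arbitrary data]
\label{AllData}
There is a constant $C$, depending only on $A$ and the $s_i$, such that
\[
T_\eps\le(p+1)\,\bar m\,\llog M+C/\eps
\]
for all $M\ge4$, all $b$ within distance $M$ of ${\rm Range}(A)$, all $x^0$ and
all $\eps\in(0,1]$. For a rational model \eqref{model}, $C$ is bounded by a
polynomial in $\chi$, $S$, and the bit length of the matrices and degrees of
freedom.
\end{corollary}

\begin{proof}
Use the covers of Lemma~\ref{FewScales}. Since $|c^\T b|\le\|c\|M$ for
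$c\in\mathcal C$, we may take $\Lambda=C_1M$, where $C_1\ge4$ does not depend on
$b$. In the rational case $\ln C_1$ is polynomially bounded. Now apply
\eqref{main} and the inequality $\llog(C_1M)\le\llog M+\llog C_1$.
\end{proof}

\section{Special Cases}
\label{Special}

In the contamination experiments of \cite[Section 6]{ABP}, the data combine
nominal noise with outliers drawn at one larger scale. As that scale grows, the
leading coefficient can be reduced to the number of unknowns.

\begin{corollary}[One outlier scale]
\label{OneScale}
Fix $A$, the $s_i$, a vector $\bar b$ and $R>0$. There is a constant $C$ such
that, whenever $b=A\xi+M\bar b+e$ with $\xi\in\R^d$, $M\ge4$ and $\|e\|\le R$,
\[
T_\eps\le d\,\llog M+C/\eps\qquad\mbox{for all $x^0$ and all $\eps\in(0,1]$.}
\]
\end{corollary}

\begin{proof}
Implied constants depend only on the fixed quantities. By
Corollary~\ref{AllData} we may assume that $M$ is large. For $c\in\mathcal C$ we
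have $c^\T b=Mc^\T\bar b+O(1)$. So there is a constant $u$ such that every $V_i$
is covered by $[1,u]$ and $[M/u,uM]$. For these covers $J=1$, $W'=O(1)$ and
$L=\llog M+O(1)$. By \eqref{count} it suffices to prove $\Theta\le d(L+2)+1$.

Let $\tau_i$ be the index $\tau$ of Lemma~\ref{Crossing} for block $i$, with
$\nu_0$ chosen as in the proof of Theorem~\ref{Main}. List the blocks with
$\tau_i<\infty$ in order of nondecreasing $\tau_i$. For large $M$ we have
$\tau_0\le\nu_*$, so the Gaussian block, if present, can be listed first. Call a
listed block {\it leading} if one of its rows is outside the span of the rows of
the blocks before it. There are at most $d$ leading blocks. We claim that every
transit occurs at step $\nu_*$ or at a step in $[\tau_j-1,\tau_j+L]$ for some
leading block $j$. For leading blocks this is Lemma~\ref{Crossing}(a).

Let $i$ be a listed block that is not leading. If $A_i=0$, it is never in
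transit. Otherwise let $F$ be the set of leading blocks before it, and let $j$
be the last of these. Write $A_F$ and $r_F$ for their stacked matrices and
residuals. Then $A_i=YA_F$ with $Y=A_iA_F^\dagger$, so the vector
$r_i(x)-Yr_F(x)$ does not depend on $x$. This vector is $O(1)$, because
$r_i(x^\nu)$ and $r_F(x^\nu)$ are both $O(1)$ for $\nu\ge\tau_i+L$. But
$r_F(x^\nu)=O(1)$ already for $\nu\ge\tau_j+L$, so the same is true of
$r_i(x^\nu)$. For $\nu\ge\max\{\nu_*,\tau_j+L\}$, inequality \eqref{barrier} now
gives
\[
\lambda_i(x^{\nu+1})\le u+O(1/M)\le2u .
\]
Block $i$ is therefore not in transit after step $\max\{\nu_*,\tau_j+L\}$. Since
$\tau_i\ge\tau_j$, it is also not in transit before step
$\max\{\nu_*,\tau_j-1\}$. This proves the claim.
\end{proof}

For the Double-T smoother $\chi=1$, and no condition number enters
\eqref{barrier}. The bound $T_\eps\le K(x^0)/\eps$ that follows from
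Lemma~\ref{Basic}(a) can then be improved uniformly over all models.

\begin{corollary}[Double-T]
\label{DoubleT}
For the Double-T smoother and $\eps\in(0,1]$,
\[
T_\eps\le C\big(\ln(2+K(x^0))+1/\eps\big),
\]
where $C$ depends only on $n$, $m$, $N$ and the degrees of freedom. If $n=1$ and
the degrees of freedom are fixed, $C$ is bounded by a polynomial in $m$ and $N$.
\end{corollary}

\begin{proof}
Cover $V_i\cup\{1\}$ by single points, so that $W=0$ and $J=\max_i|V_i|$ is at
most the number of bases. Since $s_i\ln\lambda_i(x^\nu)\le K(x^0)$, we may take
$\Lambda=\max\{4,\exp(K(x^0)/s_*)\}$ in Theorem~\ref{Main}.

Now let $n=1$. The transition rows ($k\ge2$) in a basis link the times into
consecutive segments. Each of the other $mN+1$ rows of $A$ involves a single
state, and invertibility forces the basis to contain exactly one such row in
each segment. This row determines the fit on its segment by propagation through
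the dynamics. (The coefficients $G_k$ needed for backward propagation are
nonzero, since otherwise the rows would be dependent.) Each state thus takes at
most $mN+1$ values over all elemental fits. A residual involves at most two
states, so $J\le(mN+1)^2$.
\end{proof}

\section{Worst-Case Examples}
\label{Examples}

We now show that the dependence on $M$ cannot be improved, and that it is lost
when the Hessian approximation is changed.

\subsection{Double-T Smoother: necessity of the double logarithm}
Let the process and measurement residuals have $s$ and $s'$ degrees of freedom.

\begin{proposition}
\label{EveryModel}
Take any Double-T model \eqref{model} with some $H_k\ne0$. There are $\bar b$ and
$C$ such that, for $b=M\bar b$ with $M$ large, some starting point has
$T_\eps\ge\llog M-C$ for all $\eps<s/16$.
\end{proposition}

\begin{proof}
Set $g_0=0$. The iteration is invariant under linear changes of variables, so we
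use the whitened process residuals $y=(y_1,\dots,y_N)$ as coordinates. Choose
the data so that the measurement residuals are $E_jy-M\bar b_j$, with unit
vectors $\bar b_j$. Some $E_j$ is nonzero, so these vectors can be chosen with
$f=s'\sum_jE_j^\T\bar b_j\ne0$. Fix a nonzero block $f_k$ of $f$.

Let $\eta$ be small, $M\ge1/\eta$ and $\|y\|\le\eta M$. By Lemma~\ref{Basic}(b),
$\|y^+\|=O(\eta M)$. The measurement weights are $s'M^{-2}(1+O(\eta))$, so
\eqref{normal} reads
\[
y_j^+=\frac{1+\|y_j\|^2/s}{M}\,\big(f_j+O(\eta)\big),\qquad j=1,\dots,N .
\]
For a small fixed $\eta$ this has three consequences. The ball $\|y\|\le\eta M$
is invariant. On it, $\|y_k^+\|\ge c\|y_k\|^2/M$ for a constant $c\in(0,1)$.
And if $\|y_k\|^2\ge s$, then $\|y_k^+\|\le\|y_k\|/2$, so that \eqref{decrement}
gives
\[
\delta\ge\frac18\,\frac{s\|y_k\|^2}{s+\|y_k\|^2}\ge\frac s{16}.
\]
Start with $\|y^0\|=\|y_k^0\|=\eta M$. Then
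$\|y_k^\nu\|\ge(M/c)(c\eta)^{2^\nu}$, and this is at least $\sqrt s$ for
$\nu\le\llog M-C$.
\end{proof}

\subsection{Double-T Smoother: sharpness of the leading coefficient}
The crossings can be made to occur one after another. The next example has $d=N$
and matches Corollary~\ref{OneScale} up to an additive constant.

\begin{proposition}
\label{Relay}
Let $n=m=1$, $g_0=G_k=0$, $H_k=Q_k=R_k=1$, $s'=s$ and $z_k=2M$, where
$M\ge4\sqrt s$. Some starting point has
$T_\eps\ge N\lfloor\llog(M/\sqrt s)\rfloor$ for all $\eps<s/64$.
\end{proposition}

\begin{proof}
Write $x_k=M(1+y_k)$ and $\sigma=s/M^2$. Each coordinate evolves separately by
\[
y^+=\psi(y)=\frac{2y}{1+\sigma+y^2}.
\]
On $I=[1/2,1-\sqrt\sigma]$ we have $\sigma\le(1-y)^2$ and $1+\sigma+y^2\le2$.
Hence
\[
\psi(y)-y\ge y^2(1-y)\ge\frac{1-y}4,\qquad 1-\psi(y)\ge\frac{(1-y)^2}2 .
\]
If some coordinate $y$ lies in $I$, its measurement term in \eqref{decrement}
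gives
\[
\delta\ge\frac s2\,\frac{(\psi(y)-y)^2}{\sigma+(1-y)^2}\ge\frac s{64}.
\]
Let $L_0=\lfloor\llog(M/\sqrt s)\rfloor$. By induction, for $0\le\nu<L_0$ the
$\nu$th iterate of $1/2$ satisfies $(1-y)/2\ge4^{-2^\nu}$ and lies in $I$.
Since $\psi(0)=0$ and $\psi(1/2)\ge1/2$, every point of $[0,1/2]$ has a preimage
in $[0,1/2]$. We can therefore start coordinate $k$ so that it equals $1/2$ at
iteration $(k-1)L_0$. Then some coordinate lies in $I$ at every iteration
$\nu<NL_0$.
\end{proof}

\begin{remark}
The full step matters. Take $N=1$ and $y=1/2$ above, and multiply every step by
a fixed $t\in(0,1)$. Since $\psi<1$, each step leaves at least the fraction
$1-t$ of $1-y$. The iterates then stay in $I$ for order $\log M$ steps.
\end{remark}

\subsection{T-Trend Smoother: other Hessian approximations}
Three choices of curvature weight $\tilde\omega$ for a Student's t block are
discussed in \cite[Section 5]{ABP}. Fisher scoring uses a constant
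$\varphi>0$. Algorithm~\ref{GN} uses $\omega=s/(s+\|r\|^2)$. The aggressive
choice is $\omega^2$. (The last two are derived there for scalars. We extend
both to blocks through the squared norm, as \cite{ABP} does for $\omega$.)

Take the T-Trend smoother with $N=1$, $n=2$, $Q_1=I$, $g_0=(-M,0)^\T$,
$H_1=[1\ \ 0]$, $R_1=1$ and $z_1=0$. The measured coordinate has jumped by $M$,
and the other is not observed. With $x=(a,y)$,
\[
K(a,y)=\frac12a^2+\frac s2\ln\Gamma,\qquad
\Gamma=\frac1\omega=1+\frac{(M+a)^2+y^2}{s}.
\]
The Hessian approximation is ${\rm diag}(1+\tilde\omega,\tilde\omega)$. The
search direction $h$ and the predicted change $\Delta$ are
\[
h=-\Big(\mu,\frac{\omega y}{\tilde\omega}\Big),\qquad
\mu=\frac{a+\omega(M+a)}{1+\tilde\omega},\qquad
\Delta=-\frac12\Big((1+\tilde\omega)\mu^2+\frac{\omega^2y^2}{\tilde\omega}\Big).
\]
As in \cite{ABP}, the step length $t$ is the largest of
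$1,\gamma,\gamma^2,\dots$ with $K(x+th)\le K(x)+\beta t\Delta$. We compare the
three methods by objective value, since their stopping tests differ.

\begin{proposition}
\label{Others}
Fix $s,\varphi>0$ and $\beta,\gamma\in(0,1)$. There is $c>0$ such that the
following hold for all large $M$.
\begin{enumerate}
\item[(i)] If $\tilde\omega=\omega$ and $|a^0|\le1$, then
$K(x^1)-\min K=O(M^{-2})$.
\item[(ii)] If $\tilde\omega=\varphi$ and $x^0=(0,3M)$, then
$K(x^\nu)-\min K\ge s\ln2$ for all $\nu\le cM^2$. The exact Hessian is
indefinite at all these iterates.
\item[(iii)] If $\tilde\omega=\omega^2$, $x^0=(1,1)$, and
$M^2/s=\gamma^{-j-1/2}$ for an integer $j$, then $K(x^\nu)-\min K\ge1/8$ for all
$\nu\le cM^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The first iterate is $(-\omega M/(1+\omega),0)$, with $\omega=O(M^{-2})$. A
minimizer has $y=0$ and $a=-\omega(M+a)$. This gives first $|a|\le\sqrt s/2$ and
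then $a=O(1/M)$. Between the two points $\partial_aK=O(1/M)$, and (i) follows.

(ii) Suppose that $|a|\le1$ and $2M\le y\le3M$. The next value of $a$ is a convex
combination of $a$ and $-\omega(M+a)=O(1/M)$, so it stays in $[-1,1]$. The value
of $y$ falls by at most $\omega y/\varphi\le s/(2\varphi M)$. The iterates
therefore stay in this region for $\nu\le2\varphi M^2/s$. In the region
$\Gamma\ge4(1+M^2/s)$, so $K-K(0,0)\ge s\ln2$. Also $\partial_a^2K>0$ and
$\partial_y^2K=\omega(1-2\omega y^2/s)<0$ there.

(iii) Define constants
\[
c_1=s(e^{2/s}-1)+1,\quad c_2=\frac{1-\sqrt\gamma}2,\quad
y_{\min}=c_2\sqrt{\frac\gamma8},\quad
y_{\max}=\sqrt{\frac2\beta}+\frac{c_1}{y_{\min}},
\]
and let $\Omega=\{1/2\le a\le1,\ y_{\min}\le|y|\le y_{\max}\}$, which contains
$x^0$. The estimates below are uniform over $\Omega$ and over trial steps
$t\in(0,1]$. We have $\Gamma=(M^2/s)(1+O(1/M))$ and $\mu=a+O(1/M)$. With
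$\theta=t\Gamma$, the trial point is $(a-t\mu,(1-\theta)y)$. Passing to it
multiplies $\Gamma$ by $1+tZ/s$, where $Z=(\theta-2)y^2+O(1/M)$. After division
by $t/2$, the acceptance test reads
\begin{equation}
\label{armijo}
\frac st\ln\Big(1+\frac{tZ}s\Big)\le(2-\beta-t)a^2-\beta y^2+O(1/M).
\end{equation}
The right side is at most $2$. If $Z\ge0$, the left side is at least
$s\ln(1+Z/s)$ by concavity. The accepted step thus satisfies
\begin{equation}
\label{thetabound}
\theta\le2+c_1/y^2 ,
\end{equation}
and so $t=O(M^{-2})$. In particular, $t/\gamma$ was tried and rejected. For both
of these trials the left side of \eqref{armijo} is $Z+O(M^{-2})$. Consequently
\[
\gamma\theta_*-O(1/M)\le\theta\le\theta_*+O(1/M),\qquad
\theta_*=(2-\beta)(1+a^2/y^2).
\]

Let $y'=(1-\theta)y$ be the next value of $y$. If $y^2\ge2/\beta$, then
$\theta_*\le2-\beta^2/2$, so $\theta\le2$ and $|y'|\le|y|$. Otherwise
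\eqref{thetabound} gives $|y'|\le|y|+c_1/|y|$. In both cases $|y'|\le y_{\max}$.

If $y^2\le\gamma/8$, then $\gamma\theta_*\ge2+\gamma$, so $\theta\ge2$ and
$|y'|\ge|y|$. Otherwise we use the choice of $M$: up to a factor $1+O(1/M)$,
$\theta$ is an odd power of $\sqrt\gamma$, so $|1-\theta|\ge c_2$. In both cases
$|y'|\ge y_{\min}$.

Each step lowers $a$ by $t\mu=O(M^{-2})$, so the iterates remain in $\Omega$ for
$cM^2$ steps. On $\Omega$ we have $K-K(0,0)\ge a^2/2\ge1/8$.
\end{proof}

The last assertion of (ii) means that the bound also covers the scheme of
\cite{FK} as described in \cite{ABP}, which uses the Fisher information whenever
the exact Hessian is indefinite.

\section{Discussion and Conclusions}
\label{Discussion}

For linear models, the iteration count of the Student's t smoothers of
\cite{ABP} grows at most doubly logarithmically with the size of the outliers
and jumps, and this order is attained. Squaring that size adds only a fixed
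number of iterations to the bound. The quadratic contraction known from the
local theory of IRLS acts globally, on each residual separately and across every
wide gap between the scales of the elemental fits. The examples also support the
choice of Hessian approximation made in \cite{ABP}. Of the curvature weights
$\varphi$, $\omega$ and $\omega^2$, only $\omega$ avoids polynomial growth in
$M$.

The results assume exact arithmetic and exact solves, and they do not cover
nonlinear models. They concern approximate stationarity, and do not say which
stationary point is approached. The constants can be large, so the gain over the
elementary bound appears when the scales in the data are well separated. When
they are not, Theorem~\ref{Main} with $J=0$ still gives $O((\log M)/\eps)$ from
every starting point.

Two quantitative questions remain open. For a scalar state and measurement, and
data with many scales, our bounds place the worst-case coefficient of $\llog M$
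between $N$ and $(2N+1)N$. We also do not know whether the constant in
Corollary~\ref{DoubleT} is polynomial in $N$ for fixed $n\ge2$.

\end{document}
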